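# The Price of Admissible Tests in Confidence Sets for a High-Dimensional Normal Mean

Claude

*Autonomous unpublished manuscript*

A confidence procedure for the mean of a $p$-variate normal distribution with identity covariance yields admissible tests exactly when its acceptance regions are convex, up to null sets. For a fixed confidence coefficient above $1/2$ and $p\to\infty$, we find the least effective radius that such a procedure can have, to within $o(1)$, for $|x|$ at least a fixed multiple of $\sqrt p$. Its leading term is $|x|/2$ if $|x|^2\le 2p$, and $[p(1-p/|x|^2)]^{1/2}$ otherwise. The bound holds at every such $x$ for rotation-equivariant procedures, and on a fixed fraction of each sphere $|x|=r$ in general. It is attained by an explicit set with exact coverage which, for large $p$, has smaller volume than the usual sphere at every $x$. The empirical Bayes sphere of Casella and Hwang lies below the bound when $|x|^2/p$ is near 1, and it yields inadmissible tests. Spheres with center $\gamma(|x|)x$, $\gamma\ge0$, and radius $v(|x|)$ that have convex acceptance regions and never exceed the usual radius miss the bound by an exponential factor in volume when $|x|^2/p$ lies in a compact subset of $(0,2]$.

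KEY WORDS: Confidence sets; Stein estimation; Admissible tests; Convex acceptance regions; Volume lower bounds.

## 1. INTRODUCTION

Reporting a confidence set amounts to reporting the outcome of a test of every simple hypothesis. Shrinkage can make the set much smaller than the classical one. This paper determines how much of that gain survives, in high dimension, if the tests are required to be admissible.

Let $X\sim N(\theta,I)$ in $R^p$, $p\ge3$, and fix $\alpha\in(0,\frac12)$. Define $c$ and $z$ by $P(\chi^2_p\le c^2)=\Phi(z)=1-\alpha$. The usual confidence set is

$$C^0_x=\{\theta:|\theta-x|\le c\}.\tag{1.1}$$

We measure a set by its effective radius, $\operatorname{rad}(C)=[\operatorname{Vol}(C)/\omega_p]^{1/p}$, where $\omega_p$ is the volume of the unit ball.

Casella and Hwang (1983) studied spheres

$$C_x=\{\theta:|\theta-(1-a/|x|^2)^+x|\le v(|x|)\}\tag{1.2}$$

with $v$ nondecreasing. Their empirical Bayes set $C^E$, considered for $c^2>p$, has $a=p-2$ and

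$$v_E^2(r)=B\,(c^2-p\log B),\qquad B=1-\frac{p-2}{\max(r^2,c^2)}.\tag{1.3}$$

They proved that $v_E\le c$ and examined the coverage numerically. They also pointed out that admissibility of the associated tests calls for convex acceptance regions. They established connectedness for every $\theta$, but convexity only at the point toward which the estimator shrinks. Their closing section raises the question of whether spheres are the right shape.

Later work is surveyed by Casella and Hwang (2012). Shinozaki (1989) proved that certain nonspherical sets improve on (1.1). Samworth (2005), Efron (2006), and Abeysekera and Kabaila (2017) pursued further reductions in volume. In high dimension, Stein (1981), Li (1989), and Beran (1995) gave balls whose squared radius is about $p(1-p/|x|^2)$. At $\theta=0$ such a radius is of order $p^{1/4}$, compared with $c\sim\sqrt p$. That order is the best possible for balls (Li 1989; Baraud 2004).

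Two constructions with convex acceptance regions are closest to ours. Brown, Casella, and Hwang (1995) minimized the expected volume at one point and obtained a limaçon, which is large when $|x|$ is large. Tseng and Brown (1997) obtained exact sets with admissible tests, and showed by a partly numerical argument that these are smaller than (1.1). We know of no earlier lower bound on volume that uses convexity.

Our answer is the function

$$R(r)=\sqrt p\,\psi(s)+z\,\chi(s),\qquad s=r/\sqrt p,\tag{1.4}$$

where

$$\begin{aligned}
\psi(s)&=\frac s2, & \chi^2(s)&=\frac12 &&\text{if } s^2\le2,\\
\psi(s)&=\Big(1-\frac1{s^2}\Big)^{1/2}, & \chi^2(s)&=\frac{(s^2-1)^2+1}{2s^2(s^2-1)} &&\text{if } s^2\ge2 .
\end{aligned}$$

Note that $\psi\le 1$ and $0<\chi\le1/\sqrt2$. For $s^2\ge2$, (1.4) agrees with the radius of the Stein–Beran ball, so convexity costs nothing to this order. For $s^2<2$ the cost is large. At $|x|^2=p$, the typical value when $\theta=0$, convexity allows the usual radius to be halved and no more, whereas $v_E/c\to0$.

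Section 2 shows that the spheres (1.2) yield inadmissible tests whenever $v(\sqrt a)>0$. Section 3 gives an exact lower bound on certain average volumes, valid in every dimension. It then proves that, as $p\to\infty$, convex acceptance regions force an effective radius of at least $R(|x|)-o(1)$ for $|x|\ge\varepsilon\sqrt p$. This holds at every such $x$ if the procedure is equivariant, and on a fixed fraction of each sphere otherwise. Section 4 constructs an exact set that attains the bound throughout this range and dominates (1.1) for large $p$. Section 5 shows that recentered spheres with convex acceptance regions and radius at most $c$ cannot attain the bound when $|x|^2\le2p$. It also treats connectedness and expected volume. Section 6 lists the limitations of the results.

## 2. PRELIMINARIES

A procedure is a Borel set $C\subset R^p\times R^p$ of pairs $(x,\theta)$. Its $x$ section $C_x$ is the confidence set. Its $\theta$ section $A_\theta$ is the acceptance region for the hypothesis that the mean is $\theta$. We call $C$ a $1-\alpha$ procedure if $P_\theta(A_\theta)\ge1-\alpha$ for all $\theta$. Throughout, $Z\sim N(0,I)$, $U\sim N(0,1)$, and $\alpha$ is fixed as $p\to\infty$.

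We use the theorem of Birnbaum (1955) in the following form. A test of a simple hypothesis against all other means is admissible if and only if its acceptance region agrees almost everywhere with a closed convex set. Moreover, for any test there is one of this kind with no larger size and no smaller power.

The null sets cause little difficulty. Suppose that, for almost every $\theta$, the set $A_\theta$ agrees almost everywhere with a convex set. Replace $A_\theta$ by the support of Lebesgue measure restricted to it, and by $R^p$ for the exceptional $\theta$. The new procedure has convex acceptance regions, and $\operatorname{Vol}(C_x)$ is unchanged for almost every $x$. We therefore state our bounds for regions that are exactly convex.

For $\theta\ne0$ and $x\neq0$, write

$$t=|\theta|,\quad r=|x|,\quad y=\theta'x/t,\quad u=y-t,\quad w=(r^2-y^2)^{1/2},\quad \rho=tw/r.\tag{2.1}$$

Thus $u$ is the component of $x-\theta$ along $\theta$, and $w$ is the length of the remaining component. The number $\rho$ is the distance from $\theta$ to the line through $0$ and $x$. If $\beta$ is the angle between $x$ and $\theta$, the volume element for sets symmetric about that line is

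$$d\theta=(p-1)\,\omega_{p-1}\,t\,\rho^{p-2}\,dt\,d\beta .\tag{2.2}$$

Comparing the ball with a double cone and a cylinder gives $2\omega_{p-1}/p\le\omega_p\le2\omega_{p-1}$. Hence a set $S$ of diameter at most $D$, lying within distance $\rho_0$ of a line, satisfies

$$\operatorname{rad}(S)^p\le \tfrac12\,pD\rho_0^{\,p-1}.\tag{2.3}$$

We first show that convexity for all $\theta$ is out of reach in the class (1.2), whatever the coverage.

**Theorem 2.1:** Let $a>0$, let $v$ be nondecreasing, and suppose that $v_0=v(\sqrt a)>0$. There is a $t_1>v_0$ such that the test obtained from (1.2) is inadmissible whenever $v_0<|\theta|<t_1$. For $C^E$ with $c^2>p$, we have $v_0=v_E(0)$ and may take

$$t_1=\tfrac12\sqrt a+\big[v_E^2(\sqrt{2a})-\tfrac14a\big]^{1/2}.$$

**Proof:** If $t>v_0$, then $A_\theta$ misses the ball $|x|\le\sqrt a$. Suppose that $A_\theta$ contains a nonempty open subset of the slab $0<y<\sqrt a$. It also contains the reflection of that subset in the axis through $\theta$. The midpoints of segments joining the two sets include an open subset of the ball. So $A_\theta$ does not agree almost everywhere with a convex set.

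Take $r>\sqrt a$ and put $\gamma=1-a/r^2$. Since $v$ is nondecreasing, the required open subset exists if a point with norm $r$ and $y=\sqrt a$ satisfies the inequality in (1.2) strictly. That is, we need

$$(t-\gamma\sqrt a)^2+\gamma^2(r^2-a)<v^2(r).\tag{2.4}$$

At $t=v_0$ the left side equals $v_0^2-\gamma[2v_0\sqrt a-(r^2-a)]$. This is less than $v_0^2\le v^2(r)$ for $r$ close to $\sqrt a$. Hence (2.4) holds for $t$ slightly above $v_0$.

For $C^E$ take $r^2=2a$. Then $B\ge\frac12$ in (1.3), so $v_E^2(r)\ge c^2/2>a/2$. It follows that (2.4) holds for all $0\le t<t_1$, and $t_1>v_E(r)\ge v_0$. ||

For $C^E$, as $p\to\infty$, we have $v_0/\sqrt p\to0$ and $t_1/\sqrt p\to1.27\ldots$. The inadmissible tests therefore cover a substantial range of $|\theta|$.

## 3. LOWER BOUNDS FOR PROCEDURES WITH CONVEX ACCEPTANCE REGIONS

A convex set $K$ with $P(Z\in K)\ge1-\alpha$ contains the open ball of radius $z$ about the origin. Otherwise it would lie in a half-space of probability less than $\Phi(z)$.

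This fact gives an exact bound in every dimension. The limaçon procedure has acceptance regions $\{x:u\ge-z\}$, so its confidence set is $\{\theta:|\theta|\le z+|x|\cos\beta\}$. Brown, Casella, and Hwang (1995) proved the case $\sigma=1$ of the next theorem, for which convexity is not needed.

**Theorem 3.1:** Let $0<\sigma\le1$. Every $1-\alpha$ procedure with convex acceptance regions satisfies

$$E\operatorname{Vol}(C_{\sigma Z})\ge\omega_p\,E\big[(z+\sigma U)_+^p\big].$$

The limaçon gives equality for all such $\sigma$.

**Proof:** Let $K=A_\theta-\theta$. By convexity, $K/\sigma=K+(\sigma^{-1}-1)K$, which contains the open $(\sigma^{-1}-1)z$ neighborhood of $K$ when $\sigma<1$. The Gaussian isoperimetric inequality (Borell 1975) says that passing to the $h$ neighborhood of a set increases $\Phi^{-1}$ of its probability by at least $h$. Therefore

$$P(\sigma Z\in K)\ge\Phi(z/\sigma),\tag{3.1}$$

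an inequality due to Landau and Shepp (1970). By the Neyman–Pearson lemma,

$$P(\sigma Z\in A_\theta)=P(Z-\theta/\sigma\in K/\sigma)\ge\Phi\big((z-|\theta|)/\sigma\big),$$

with equality for the limaçon. Integration over $\theta$, as in Pratt (1961), gives the result. ||

The bound at a given value of $|x|$ has a geometric explanation. As Stein (1962) observed, in high dimension $X-\theta$ is nearly orthogonal to $\theta$ and has length near $\sqrt p$. Thus $X$ falls close to the sphere $\{u=0,\ w=\sqrt p\}$. A convex acceptance region must fill in much of the disk $\{u=0,\ w\le\sqrt p\}$.

For fixed $x$, the corresponding values of $\theta$ form a cap of the sphere whose diameter is the segment from $0$ to $x$. That cap includes the equator exactly when $|x|^2\le2p$, which explains the change of form in (1.4). The next two lemmas make this precise without assuming any symmetry.

Let $K\subset R\times R^{p-1}$ be convex, with sections $K_u\subset R^{p-1}$. For $w>0$, let $g(u,w)$ be the fraction of the centered ball of radius $w$ that lies in $K_u$. Let $f(u,w)$ be the corresponding fraction of its boundary sphere. Let $W$ be independent of $U$, with $W^2\sim\chi^2_{p+1}$. Define $D(u,w)$ as the infimum of $P[(U,W)\in H]$ over closed half-planes $H$ containing $(u,w)$. This is the half-space depth of Tukey (1975).

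**Lemma 3.1:** If $K$ is convex and $P(Z\in K)\ge1-\alpha$, then $g(u,w)\ge D(u,w)-\alpha$.

**Proof:** Let $Y$ be uniform on the unit ball of $R^{p-1}$ and independent of $(U,W)$. The density of $WY$ at $\xi$ is proportional to $\int_{|\xi|}^\infty we^{-w^2/2}\,dw$, so $WY$ is standard normal. Thus $Eg(U,W)\ge1-\alpha$.

For $\eta>0$, put $G_\eta=\{(u,w):w>0,\ g(u,w)\ge\eta\}$. The set of points $(u,w,\xi)$ with $\xi\in K_u$ and $|\xi|\le w$ is convex. By the Brunn–Minkowski inequality, $w\,g(u,w)^{1/(p-1)}$ is concave where it is positive. Since $G_\eta$ is the set where this function is at least the linear function $\eta^{1/(p-1)}w$, it is convex.

If $\eta>g(u,w)$, there is a closed half-plane that contains $(u,w)$ and whose interior misses $G_\eta$. Hence

$$1-\alpha\le P[(U,W)\in G_\eta]+\eta\le1-D(u,w)+\eta .$$

Now let $\eta$ decrease to $g(u,w)$. ||

**Lemma 3.2:** Fix $0<\delta<z$ and put $\eta_1=\frac12[\Phi(\frac\delta2-z)-\alpha]>0$. For all large $p$, every convex $K$ with $P(Z\in K)\ge1-\alpha$ satisfies $f(u,w)\ge\eta_1$ whenever $w>0$ and

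$$u^2+2(w-\sqrt p)_+^2\le(z-\delta)^2.\tag{3.2}$$

**Proof:** Since $|u|<z$, the convex set $K_u$ contains the origin. So $f(u,\cdot)$ is nonincreasing. Put $w_1=\max(w,\sqrt p)$ and $w_2=w_1+\delta/4$. Splitting the ball of radius $w_2$ at radius $w_1$ gives

$$f(u,w)\ge f(u,w_1)\ge g(u,w_2)-(w_1/w_2)^{p-1}.$$

The last term is at most $\exp[-(p-1)\delta/(4w_2)]$, which tends to zero uniformly because $w_2\le\sqrt p+z$.

By Stirling's formula and Scheffé's lemma, $(U,\sqrt2(W-\sqrt p))$ converges in total variation to the standard bivariate normal law. The point $(u,\sqrt2(w_2-\sqrt p))$ has norm at most $z-\delta/2$. Hence $D(u,w_2)\ge\Phi(\frac\delta2-z)-o(1)$ uniformly, and Lemma 3.1 completes the proof. ||

**Theorem 3.2:** For each $\varepsilon>0$ there are $\eta>0$ and $p_0$, depending only on $\alpha$ and $\varepsilon$, with the following property. Let $p\ge p_0$ and $r\ge\varepsilon\sqrt p$, and let $C$ be a $1-\alpha$ procedure with convex acceptance regions. Then

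$$\operatorname{rad}(C_x)\ge R(r)-\varepsilon\tag{3.3}$$

on a fraction at least $\eta$ of the sphere $|x|=r$. In particular, (3.3) holds on the whole sphere if $\operatorname{Vol}(C_x)$ depends only on $|x|$.

**Proof:** Put $\delta=\min(\varepsilon,z)/4$. All estimates below are uniform in $C$ and in $r\ge\varepsilon\sqrt p$.

When $y>0$, (2.1) gives $t=(r^2-w^2)^{1/2}-u$. So $\rho=h(u,w)$, where

$$h(u,w)=w(1-w^2/r^2)^{1/2}-uw/r .$$

Let $w_0=\min(r/\sqrt2,\sqrt p)$. At $(0,w_0)$ we have

$$h=\sqrt p\,\psi(s),\qquad h_u=-\frac{w_0}r,\qquad h_w=\frac{1-2w_0^2/r^2}{(1-w_0^2/r^2)^{1/2}},\qquad h_u^2+\tfrac12h_w^2=\chi^2(s).$$

Within a bounded distance of this point, the second derivatives of $h$ are $O(1/r)$.

Write $w=w_0+\xi/\sqrt2$. Let $Q$ be the set of $(u,w)$ for which $(u,\xi)$ lies within distance $\delta$ of the point

$$(z-2\delta)\,(h_u,\ h_w/\sqrt2)/\chi(s).$$

On $Q$ we have $u^2+\xi^2\le(z-\delta)^2$. Since $w_0\le\sqrt p$, condition (3.2) holds there. By Taylor's theorem, for large $p$ and all $(u,w)\in Q$,

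$$h(u,w)\ge\sqrt p\,\psi(s)+(z-3\delta)\chi(s)-o(1)\ge H,\qquad\text{where } H=R(r)-3\delta .$$

The second inequality uses $\chi\le1/\sqrt2$.

For $|x|=r$, let $T_x=\{\theta:y>0,\ (u,w)\in Q\}$. The map $(t,\beta)\mapsto(u,w)$ has Jacobian $r\cos\beta=(r^2-w^2)^{1/2}$. By (2.2),

$$\operatorname{Vol}(T_x)=(p-1)\,\omega_{p-1}\iint_Q h^{p-2}\,\frac{t}{(r^2-w^2)^{1/2}}\,du\,dw .$$

The area of $Q$ is $\pi\delta^2/\sqrt2$. For large $p$, the fraction in the integrand is at least $\frac12$, and $H^2\le2(p-1)$. Together with $\omega_{p-1}\ge\omega_p/2$, these facts give

$$\operatorname{Vol}(T_x)\ge\tfrac14\delta^2\omega_pH^p.\tag{3.4}$$

Now let $x$ be uniformly distributed on the sphere $|x|=r$, and fix $\theta\ne0$. Whether $\theta\in T_x$ depends only on $y$. Given $y$, the component of $x$ orthogonal to $\theta$ is uniform on a sphere of radius $w$. Apply Lemma 3.2 to $A_\theta-\theta$, with first axis along $\theta$. It gives

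$$P(\theta\in C_x\cap T_x)\ge\eta_1P(\theta\in T_x).$$

Integrating over $\theta$, we find that the ratio $\operatorname{Vol}(C_x\cap T_x)/\operatorname{Vol}(T_x)$ has mean at least $\eta_1$. The ratio is at most 1, so it is at least $\eta_1/2$ with probability at least $\eta=\eta_1/2$. On that event, (3.4) yields

$$\operatorname{rad}(C_x)\ge H(\eta_1\delta^2/8)^{1/p}=H-O(p^{-1/2}).$$

This is at least $R(r)-\varepsilon$ for large $p$. ||

Since $\eta^{1/p}=1-O(1/p)$, the average of $\operatorname{Vol}(C_x)$ over the sphere $|x|=r$ is at least $\omega_p[R(r)-o(1)]^p$, with no symmetry assumed.

## 4. A CONFIDENCE SET THAT ATTAINS THE BOUND

The most powerful test of $\theta$ against $N(0,\sigma^2I)$ accepts for small values of $\sigma^2|x-\theta|^2-|x|^2$. Its acceptance region is a ball if $\sigma>1$, a half-space if $\sigma=1$, and the complement of a ball if $\sigma<1$. In the last case, the proof of Theorem 3.1 shows that the best convex region is again the half-space.

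We borrow from Tseng and Brown (1997) the idea of letting $\sigma^2$ depend on $\theta$, which preserves exact coverage. Their family is $\sigma^2=1+A_0+B_0|\theta|^2$, with $A_0\ge0$ and $B_0>0$. We use a positive-part rule that lies outside this family. For $t=|\theta|>0$, put

$$\sigma_t^2=\max(1,t^2/p),\qquad\mu_t=\min(t^2,p)=t^2/\sigma_t^2 .$$

Define $C^*$ by the acceptance regions

$$A_\theta^*=\big\{x:\ |x-\theta|\le2c,\ \ \sigma_t^2|x-\theta|^2-|x|^2+\mu_t\le2t\,b(t)\big\},\tag{4.1}$$

where $b(t)$ is chosen so that $P_\theta(A^*_\theta)=1-\alpha$. At the origin, take $A_0^*=\{x:|x|\le c\}$.

With $Z=X-\theta$ and $U=\theta'Z/t$, the second condition in (4.1) reads

$$\lambda_t\,\frac{|Z|^2-p}{\sqrt{2p}}-U\le b(t),\qquad\lambda_t=\frac{(t^2-p)_+}{t\sqrt{2p}}.\tag{4.2}$$

Since $P(|Z|\le2c)>1-\alpha$, the number $b(t)$ exists, is unique, and is continuous in $t$. As $p\to\infty$, the pair $((|Z|^2-p)/\sqrt{2p},\,U)$ tends in law to the standard bivariate normal, and $P(|Z|>2c)\to0$. Probabilities of half-planes then converge uniformly, so

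$$b(t)=[z+o(1)]\,(1+\lambda_t^2)^{1/2}\quad\text{uniformly in }t>0.\tag{4.3}$$

Inside the ball $|\theta|^2\le p$, the second condition in (4.1) describes the limaçon $|\theta|\le b+|x|\cos\beta$. Outside that ball it becomes

$$|\theta|^2\,|\theta-x|^2\le p(|x|^2-p)+2pt\,b(t).$$

Apart from its last term, this describes a Cassini oval with foci $0$ and $x$.

**Theorem 4.1:** For every $p\ge3$, the procedure $C^*$ has coverage exactly $1-\alpha$ at every $\theta$, and its acceptance regions are closed and convex. For each $\varepsilon>0$,

$$\sup_{|x|\ge\varepsilon\sqrt p}\big|\operatorname{rad}(C^*_x)-R(|x|)\big|\to0\qquad\text{as }p\to\infty .$$

**Proof:** By (4.2), each $A^*_\theta$ with $\theta\neq0$ is the intersection of a ball with a half-space or another ball. The coverage is exact by construction. Since $C^*$ is rotation-equivariant, Theorem 3.2 supplies the lower bound at every $x$ in the stated range.

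For the upper bound, let $\theta\in C_x^*$, $\theta\neq0$, and drop the argument $t$ from $\mu$, $\sigma$ and $b$. By (2.1),

$$r^2\rho^2=t^2w^2=\mu\sigma^2|x-\theta|^2-t^2u^2 .$$

Hence (4.1) gives

$$\rho^2\le\mu-\frac{\mu^2}{r^2}+\frac{2\mu tb}{r^2}-\frac{t^2u^2}{r^2}.\tag{4.4}$$

Put $R_0=\sqrt p\,\psi(r/\sqrt p)$. The maximum of $\mu-\mu^2/r^2$ over $0\le\mu\le p$ is $R_0^2$, attained only at $\mu=\min(r^2/2,p)$.

We claim that $\rho\le R(r)+o(1)$, uniformly over $r\ge\varepsilon\sqrt p$ and $\theta\in C_x^*$. It suffices to consider sequences $p\to\infty$ along which $\rho\ge R_0$ and $r/\sqrt p\to s\in[\varepsilon,\infty]$. Since $\chi$ is continuous, with $\chi(\infty)=1/\sqrt2$, we must show that $\limsup(\rho-R_0)\le z\chi(s)$.

We have $t\le r+2c=O(r)$, and $b=O(1+t/\sqrt p)$ by (4.3). So $\mu tb/r^2=O(\sqrt p)$. It then follows from (4.4) that the three nonnegative quantities

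$$\rho^2-R_0^2,\qquad R_0^2-(\mu-\mu^2/r^2),\qquad t^2u^2/r^2\tag{4.5}$$

are all $O(\sqrt p)$. It also follows that

$$\rho-R_0\le\frac{\rho^2-R_0^2}{2R_0}\le\frac{\mu tb}{r^2R_0}.\tag{4.6}$$

If $s=\infty$, then $t/r\to1$, $\mu=p$ eventually, $b\sim zt/\sqrt{2p}$, and $R_0\sim\sqrt p$. So the right side of (4.6) tends to $z/\sqrt2$.

If $s<\infty$, pass to a subsequence on which $t/\sqrt p\to\tau$. The second quantity in (4.5) shows that $\min(\tau^2,1)=\min(s^2/2,1)$. By (4.3), the right side of (4.6) tends to

$$\frac{z\,\min(\tau^2,1)\,\big[\tau^2+\frac12(\tau^2-1)_+^2\big]^{1/2}}{s^2\psi(s)}.\tag{4.7}$$

When $s^2<2$ we have $\tau^2=s^2/2$, and (4.7) equals $z/\sqrt2$.

When $s^2\ge2$ we have $\tau\ge1$, and the third quantity in (4.5) gives $u=o(\sqrt p)$. Then $\rho^2/p\to\tau^2(s^2-\tau^2)/s^2$. By the first quantity in (4.5), this limit equals $1-s^{-2}$. Hence $\tau^2$ is either $1$ or $s^2-1$. Expression (4.7) increases with $\tau$ and equals $z\chi(s)$ at $\tau^2=s^2-1$. This proves the claim.

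Finally, apply (2.3) with $D=4c$ and $\rho_0=R(r)+o(1)$. Since $R(r)$ is of order $\sqrt p$, we obtain $\operatorname{rad}(C^*_x)\le R(r)+o(1)$. ||

Theorem 4.1 does not compare $C^*$ with $C^0$ for very large $|x|$, because the two radii then differ by less than its error term. That comparison needs a separate argument.

**Theorem 4.2:** There is a $p_0(\alpha)$ such that, if $p\ge p_0(\alpha)$, then $\operatorname{Vol}(C^*_x)<\operatorname{Vol}(C^0_x)$ for every $x$.

**Proof:** See the Appendix.

The flat acceptance regions for small $|\theta|$ matter. Suppose instead that $\sigma^2-1$ stays bounded away from zero for $t^2/p$ near $\frac12$. This happens in the Tseng–Brown family when $A_0$ and $pB_0$ are held fixed. The test accepts when $(\sigma^2-1)(|x-\theta|^2-p)-2tu$ is at most a critical value, which is positive for large $p$.

At $|x|^2=p$ this statistic equals $-(\sigma^2-1)(t^2+2tu)-2tu$. For a small fixed $\varepsilon>0$, it is negative throughout a fixed neighborhood of $(t/\sqrt p,\,u/\sqrt p)=(2^{-1/2},-\varepsilon)$. At that point $\rho/\sqrt p>\frac12$. By (2.2), such a set is exponentially larger than $C^*$ at $|x|^2=p$.

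We can also compare $C^*$ with $C^E$. Let $|x|/\sqrt p\to s\in(0,\infty)$ and put $B=(1-s^{-2})^+$. Then $v_E^2/p\to B(1-\log B)$, interpreted as $0$ when $B=0$. For $s>1$,

$$\frac{v_E^2(|x|)}{\operatorname{rad}^2(C^*_x)}\to\begin{cases}4B(1-B)(1-\log B)&\text{if } s^2\le2,\\[2pt] 1-\log B&\text{if } s^2\ge2.\end{cases}$$

The first expression is log-concave in $B$. It exceeds 1 at $B=.08$ and at $B=.5$, and it is below 1 at $B=.07$. So for each fixed $s^2\ge1.09$, the volume of $C^*$ is exponentially smaller than that of $C^E$. For each fixed $s^2\le1.07$, the set $C^E$ is exponentially smaller than every equivariant $1-\alpha$ procedure with convex acceptance regions. Table 1 gives some values.

**Table 1.** Limiting Ratio of the Effective Radius to $c$, as $p\to\infty$ with $|x|^2/p\to s^2$

| $s^2$ | 1 | 1.05 | 1.2 | 1.5 | 2 | 4 |
|---|---|---|---|---|---|---|
| Empirical Bayes sphere $C^E$ | 0 | .439 | .682 | .836 | .920 | .983 |
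| $C^*$ (least possible with convex regions) | .500 | .512 | .548 | .612 | .707 | .866 |
| Connected regions (5.3), upper bound | 0 | .218 | .408 | .577 | .707 | .866 |

## 5. COMMENTS AND GENERALIZATIONS

The set $C^*$ is not a sphere, and this cannot be avoided. Consider the general class of Casella and Hwang (1983, Section 3),

$$C_x=\{\theta:|\theta-\gamma(|x|)x|\le v(|x|)\},\qquad\gamma\ge0,\quad v\ge0.\tag{5.1}$$

We show that if such a sphere has convex acceptance regions and radius close to $|x|/2$ at one value of $|x|$, then it must keep that form at larger values. It then becomes larger than the usual sphere.

**Theorem 5.1:** Fix $0<s_0\le\sqrt2$. There are $\kappa>0$ and $p_0$ with the following property. If $p\ge p_0$ and (5.1) is a $1-\alpha$ procedure with convex acceptance regions and $v\le c$, then

$$v(r)\ge(\tfrac12+\kappa)\,r\qquad\text{for all } s_0\sqrt p\le r\le\sqrt{2p}.$$

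Consequently, for large $p$, its volume in this range is at least $(1+\kappa)^p\operatorname{Vol}(C^*_x)$.

**Proof:** Each $A_\theta$ is symmetric about the axis through $\theta$, so the function $f$ of Section 3 takes only the values 0 and 1. By Lemma 3.2 with $\delta=z/2$, the set $A_\theta$ contains the disk $\{u=0,\ w\le\sqrt p\}$ when $p$ is large.

Divide all lengths by $\sqrt p$. A point of norm $r$ lies in $A_\theta$ if and only if

$$2\gamma(r)\,t\,(y-t)\ge L_r(t^2),\qquad\text{where } L_r(T)=[1-2\gamma(r)]T+\gamma^2(r)r^2-v^2(r).$$

The inclusion of the disk therefore implies

$$L_r(T)\le0\qquad\text{for }(r^2-1)_+\le T\le r^2.\tag{5.2}$$

Suppose that the first assertion fails. Then there is a sequence of procedures with $p\to\infty$, and there are radii $r\le\sqrt2$ with $r\to s>0$ and $\limsup v(r)/r\le\frac12$. Taking $T=r^2/2$ in (5.2) gives

$$v^2(r)/r^2\ge\tfrac14+[\gamma(r)-\tfrac12]^2 .$$

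Hence $\gamma(r)\to\frac12$ and $v(r)/r\to\frac12$. Call a sequence of radii *tight* if it has a finite positive limit and these two properties. We show that if $r\to s$ is tight, then so is $\tilde r=(r^2+\frac12)^{1/2}$.

When $\gamma(r)>0$, put $\ell_r=L_r/[2\gamma(r)]$. Tightness is equivalent to both coefficients of this affine function tending to zero. Let $\Delta=\frac14\min(s^2,\frac12)$ and $J=[s^2-2\Delta,\ s^2-\Delta]$. For large $p$ and every $t$ with $t^2\in J$, the number $y_0=t+\ell_r(t^2)/t$ lies in $(0,r)$.

Points of norm $r$ with $-r<y<y_0$ are outside $A_\theta$. Such a point is a convex combination of points of norm $\tilde r$ with the same $y$. By convexity and symmetry, those points are outside $A_\theta$ too. On the other hand, for large $p$, (5.2) applies to $L_{\tilde r}$ on $J$. So the points of norm $\tilde r$ with $y=t$ are inside $A_\theta$.

Membership at norm $\tilde r$ thus depends on $y$, which forces $\gamma(\tilde r)>0$. The same two facts give

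$$\ell_r(T)\le\ell_{\tilde r}(T)\le0\qquad\text{for }T\in J.$$

So the affine function $\ell_{\tilde r}$ tends to zero on the fixed interval $J$. Its coefficients tend to zero, and $\tilde r$ is tight.

After eight such steps we reach radii at which $v\to\frac12(s^2+4)^{1/2}>1$. This contradicts $v\le c/\sqrt p\to1$. The last assertion follows from Theorem 4.1. ||

Connectedness, the weaker requirement adopted by Casella and Hwang, imposes no comparable cost. For $\theta\neq 0$, take

$$A_\theta=\{x:|u|\le M,\ |w-\sqrt p|\le M\},\tag{5.3}$$

where the constant $M$ is large enough to give coverage at least $1-\alpha$ for all $p$. Use the usual region at $\theta=0$. These regions are connected for $p\ge3$. They force $\rho\le w(1-w^2/r^2)^{1/2}+M$. By (2.3), $\operatorname{rad}(C_x)/c\le[(1-s^{-2})^+]^{1/2}+o(1)$ when $|x|/\sqrt p\to s>0$. At $s=1$ this ratio tends to zero.

Theorem 3.2 also matters to someone who has no interest in testing. Call a procedure *admissible for expected volume* if no other procedure has coverage at least as large and expected volume at least as small at every $\theta$, with strict inequality somewhere. Cohen and Strawderman (1973) showed that admissibility of this kind implies almost admissibility of the associated tests. We include the argument for the present setting.

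**Corollary 5.1:** Fix $\varepsilon>0$. Let $C$ be a $1-\alpha$ procedure that has finite expected volume at every $\theta$ and is admissible for expected volume. For large $p$,

$$P_0\big[\operatorname{rad}(C_X)\ge(\tfrac12-\varepsilon)c\big]\ge\eta',$$

where $\eta'>0$ depends only on $\alpha$ and $\varepsilon$. If $\operatorname{Vol}(C_x)$ depends only on $|x|$, this probability tends to 1 as $p\to\infty$.

**Proof:** By Birnbaum's theorem, for each $\theta$ there is a closed convex $K_\theta$ such that $P_\theta(K_\theta)\ge P_\theta(A_\theta)$ and $P_{\theta'}(K_\theta)\le P_{\theta'}(A_\theta)$ for all $\theta'$. By continuity, it suffices to impose the latter inequality at rational $\theta'$. These conditions therefore define a Borel set of pairs $(\theta,K)$, where the closed sets carry the Effros Borel structure.

The Jankov–von Neumann theorem (Kechris 1995, Theorem 18.1) gives a Lebesgue measurable choice of $K_\theta$. This choice is Borel off a null set of $\theta$, on which we retain $A_\theta$.

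The new procedure has no smaller coverage. Its expected volume at $\theta'$ is $\int P_{\theta'}(K_\theta)\,d\theta$, which is no larger than that of $C$. Admissibility and finiteness force $P_{\theta'}(K_\theta)=P_{\theta'}(A_\theta)$ for all rational $\theta'$ and almost every $\theta$. By continuity and completeness, $A_\theta=K_\theta$ almost everywhere, for almost every $\theta$.

By the remark on null sets in Section 2, Theorem 3.2 applies to $C$ for almost every $r$. Under $\theta=0$, the direction of $X$ is uniform and independent of $|X|$, and $R(|X|)/c\to\frac12$ in probability. The result follows. ||

By contrast, $v_E(|X|)/c\to0$ in probability under $\theta=0$. In high dimension, then, admissibility for expected volume and a very small typical volume are incompatible aims.

Convexity brings one further benefit. By (3.1), a procedure with convex acceptance regions keeps its level if the true covariance is $\sigma^2I$ with $\sigma<1$. Baraud (2004) proved that confidence balls valid over a fixed interval of variances need a radius of order $\sqrt p$. That result is the closest antecedent of Theorem 3.2 known to us. It concerns a different constraint, treats only balls, and determines the order rather than the constant.

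## 6. REMARKS

The error $o(1)$ in the radius corresponds to a factor $e^{o(\sqrt p)}$ in volume. This is fine enough to detect the dependence on the confidence coefficient, which enters through $z\chi(s)$. It does not determine polynomial factors.

Theorems 2.1 and 3.1 hold in every dimension considered, as do the exact coverage and convexity of $C^*$. The other volume statements are for large $p$, and we have not computed the thresholds. In particular, we do not claim that $C^*$ dominates the usual set in the dimensions $p\le25$ examined by Casella and Hwang. Nothing here decides whether $C^E$ keeps its nominal coverage.

The tests obtained from $C^*$ are admissible, but we have not shown that $C^*$ is admissible as a confidence procedure. Nor have we shown that its confidence sets are convex. Its use requires a numerical evaluation of $b(t)$.

The constant $\kappa$ in Theorem 5.1 comes from a compactness argument. Finding the least limiting radius at $|x|^2=p$ among spheres that have convex acceptance regions and never exceed the usual radius remains open.

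## APPENDIX: PROOF OF THEOREM 4.2

**Lemma A1:** Let $q(\lambda)$ be the $1-\alpha$ quantile of the noncentral chi-squared distribution with $p$ degrees of freedom and mean $p+\lambda$. Then $q(\lambda)\le c^2e^{\lambda/p}$.

**Proof:** Let $F_n$ and $f_n$ be the $\chi^2_n$ distribution function and density. Let $\pi_j$ be the Poisson probabilities with mean $\lambda/2$. Differentiate the identity $\sum_j\pi_jF_{p+2j}(q)=1-\alpha$ with respect to $\lambda$. Using $F_n-F_{n+2}=2f_{n+2}$ and $f_{n+2}(q)=(q/n)f_n(q)$, we obtain

$$q'(\lambda)=\frac{\sum_j\pi_jf_{p+2j+2}(q)}{\sum_j\pi_jf_{p+2j}(q)}\le\frac qp .$$

Since $q(0)=c^2$, the result follows. ||

**Proof of Theorem 4.2:** Take $p\ge15$, and large enough that $\sqrt p\le c\le\frac32\sqrt p$.

*Case 1: $|x|\le6\sqrt p$.* Every $\theta\in C^*_x$ has $t\le9\sqrt p$, so $b(t)=O(1)$ by (4.3). If $t\le\frac12\sqrt p$, then $\theta$ is within $\frac12\sqrt p$ of every line through the origin. Otherwise $\mu_t\ge p/4$, and $2tb(t)\le\mu_t/2$ for large $p$. In that case (4.1) forces $x\neq0$, and (4.4) gives

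$$\rho^2\le\mu_t-\frac{\mu_t^2}{2r^2}\le p\Big(1-\frac1{1152}\Big).$$

By (2.3),

$$\operatorname{rad}(C^*_x)^p\le2p\,c^p\Big(1-\frac1{1152}\Big)^{(p-1)/2},$$

which is less than $c^p$ for large $p$.

*Case 2: $|x|>6\sqrt p$.* Every $\theta\in C^*_x$ has $t\ge3\sqrt p$. For such $t$, put

$$\zeta=\frac p{t^2}\le\frac19,\qquad e=\frac\theta t,\qquad d(t)=\frac{pt}{t^2-p},\qquad k(t)=\exp\frac{d^2(t)}{2p}.$$

Then

$$1+\frac dt=\frac1{1-\zeta},\qquad\frac{d^2}p=\frac\zeta{(1-\zeta)^2}\le\frac{81}{64}\zeta,\qquad|d'|=\frac{\zeta(1+\zeta)}{(1-\zeta)^2}\le\frac{45}{32}\zeta .$$

In particular, $d\le\frac38\sqrt p$ and $k<1.08$. It follows that $c|k'|=ckd|d'|/p\le|d'|$, and so

$$|d'|+c|k'|\le3\zeta\le\tfrac13.\tag{A.1}$$

Condition (4.2) says that $Z$ lies in a ball centered at $d(t)e$. The ball with this center and probability $1-\alpha$ has radius $q(d^2)^{1/2}$, which is at most $ck$ by Lemma A1. Since $d+ck<2c$, the condition $|x-\theta|\le2c$ is inactive. By uniqueness of $b(t)$, the set $A_\theta^*-\theta$ is exactly this ball. Hence $C^*_x\subset\Omega$, where

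$$\Omega=\{\theta:t\ge3\sqrt p,\ |F(\theta)|\le c\},\qquad F(\theta)=\frac{[t+d(t)]\,e-x}{k(t)} .$$

The map $F$ is one-to-one on $\Omega$. Indeed, if $F(\theta)=\phi$ with $|\phi|\le c$, then $(t+d)e=x+k\phi$. So $t$ is a zero of $t+d(t)-|x+k(t)\phi|$. By (A.1), this function is strictly increasing on $[3\sqrt p,\infty)$. Thus $\phi$ determines $t$, and then $e$.

The derivative of $F$ is

$$k^{-1}\big[(1+d/t)(I-ee^{\mathsf T})+(1+d')ee^{\mathsf T}-k'Fe^{\mathsf T}\big].$$

Its determinant is

$$\mathcal J=k^{-p}\,(1+d/t)^{p-1}\,(1+d'-k'e^{\mathsf T}F).$$

On $\Omega$ the last factor is at least $1-3\zeta$, and $\log(1-3\zeta)\ge-\frac92\zeta$. Therefore

$$\log\mathcal J\ge-\frac{81}{128}p\zeta+(p-1)\zeta-\frac92\zeta=\Big(\frac{47}{128}p-\frac{11}2\Big)\zeta>0 .$$

So $F$ maps $\Omega$ one-to-one into the ball of radius $c$, with Jacobian greater than 1. Hence $\operatorname{Vol}(C^*_x)\le\operatorname{Vol}(\Omega)<\omega_pc^p$. ||
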